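# Convex Inequalities Without Constraint Qualification: A Proof by Separating Polytopes from an Epigraph

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ and $h$ be proper lower semicontinuous convex functions on the Hausdorff locally convex spaces $U\times X$ and $X$, with $F(0,\cdot)$ finite at some point. Dinh, Goberna, López and Volle (*Set-Valued Var Anal* 18:423–445, 2010) characterized the inequality

$$F(0,\cdot)\ge h(\cdot) \tag{$\star$}$$

by the existence of certain nets in $U^*\times X^*$. We give a short proof of their result (Theorem 1) in which each term of the net comes from one hyperplane, separating a polytope from the epigraph of $F$. The construction uses no marginal function, closure or biconjugation. Their transcription of $f+g+k\circ\mathcal H\ge h$ (Theorem 2) and their subdifferential formula (Theorem 3) follow under the original convexity, semicontinuity and feasibility assumptions.

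**Keywords** Convex inequalities · Strict separation · Farkas-type lemmas · Subdifferential calculus

**Mathematics Subject Classifications (2020)** Primary 90C48 · 90C46; Secondary 49N15 · 90C25

## 1 Introduction

The subject of this note is the dual description of $(\star)$ obtained in [5, Theorems 1 and 2]. It needs neither a constraint qualification nor a closedness condition, and it is the source of the Farkas lemmas and optimality conditions of that paper.

The shortest earlier proof known to us goes through the marginal function $\gamma=\inf_{u^*}F^*(u^*,\cdot)$, as in [5]. One checks that $\gamma$ is convex and obtains $\gamma^*=F(0,\cdot)$ from the biconjugation theorem on $U\times X$. A second biconjugation, on $X^*$ with its weak\* topology, gives $\overline\gamma=\gamma^{**}\le h^*$, where $\overline\gamma$ is the lower semicontinuous hull of $\gamma$. Finally a net is extracted from this hull. Closely related are the Moreau–Rockafellar formulas of [3] and the sequential optimality conditions of [2]. The corresponding closure formula for the conjugate of a sum is still a basic tool in recent work; see [6, (2.3)] and [4, (4)]. The constructive Farkas lemmas of [10] concern conic linear equations in Hilbert spaces and rest on Fenchel–Rockafellar duality.

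We construct the net directly. Take a continuous affine minorant of $h$, lower it by $\varepsilon$, and keep only the part of its graph over a polytope containing $0$ and a point $a$ with $F(0,a)<+\infty$. Separate this compact set from the epigraph of $F$. At $0$, the resulting inequality is the required bound on $F^*$. The point $a$ prevents the hyperplane from being vertical, and it also forces the slopes in $x$ to converge as the polytope grows.

Thus one separation in the primal space replaces both biconjugations, including the vertical-hyperplane case that occurs in their usual proofs. The weak\* topology enters only through its definition as pointwise convergence. The Fenchel–Moreau theorem is used only for $h$, in the easy implication, and for $k$, in order to use a hypothesis stated in terms of $k^*$. Remark 1 derives it from the same separation lemma, so strict separation is the only result of convex analysis that we assume.

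The three theorems are due to the authors of [5]. Our contribution is the proof of the main implication of Theorem 1, which we have not met in the literature. Section 2 fixes the notation, and Section 3 contains that proof. Sections 4 and 5 treat the composite inequality and the subdifferential formula.

## 2 Preliminary Notions

Throughout, $U,X,Y,Z$ are real Hausdorff locally convex spaces. Their topological duals carry the weak\* topology. We write $\operatorname{co}A$ for the convex hull of $A$, which is compact when $A$ is finite. The notation $\varepsilon_i\to0_+$ stands for a net of positive numbers tending to $0$.

Let $\Gamma(Y)$ be the class of lower semicontinuous (l.s.c.) convex functions $\varphi:Y\to\mathbb R\cup\{+\infty\}$ that are proper, meaning that $\operatorname{dom}\varphi:=\{y:\varphi(y)<+\infty\}$ is nonempty. The epigraph and the conjugate of a proper function $\varphi$ are

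$$\operatorname{epi}\varphi=\{(y,t)\in Y\times\mathbb R:\varphi(y)\le t\},\qquad \varphi^*(y^*)=\sup_{y\in Y}\{\langle y^*,y\rangle-\varphi(y)\}.$$

The Young–Fenchel inequality $\varphi^*(y^*)+\varphi(y)\ge\langle y^*,y\rangle$ holds by definition, and $\varphi^*$ never equals $-\infty$. For $a\in\operatorname{dom}\varphi$ and $\eta\ge0$, put

$$\partial_\eta\varphi(a)=\{y^*:\varphi^*(y^*)+\varphi(a)-\langle y^*,a\rangle\le\eta\},\qquad \partial\varphi(a)=\partial_0\varphi(a).$$

Equivalently, $y^*\in\partial_\eta\varphi(a)$ when $\varphi(y)-\varphi(a)\ge\langle y^*,y-a\rangle-\eta$ for all $y$.

We use the strict separation theorem [12, Theorem 3.4(b)]: *if $E$ and $P$ are disjoint nonempty convex subsets of a locally convex space, with $E$ closed and $P$ compact, then some continuous linear form $\Lambda$ satisfies $\sup_E\Lambda<\min_P\Lambda$.*

The Fenchel–Moreau theorem (see [13, Theorem 2.3.3], or Remark 1 below) states that every $\varphi\in\Gamma(Y)$ satisfies

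$$\varphi(y)=\sup_{y^*\in\operatorname{dom}\varphi^*}\{\langle y^*,y\rangle-\varphi^*(y^*)\},\quad\forall y\in Y. \tag{2.1}$$

## 3 Primal Approach to Convex Inequalities

We first write strict separation in the form suited to an epigraph. This is a classical device (compare [1, Chapter I]), and the sign check is the easy case of the textbook argument in [7, Proposition I.3.1].

**Lemma 1** *Let $\varphi\in\Gamma(Y)$. Let $P\subset Y\times\mathbb R$ be a compact convex set that misses $\operatorname{epi}\varphi$ and contains a point $(b,s)$ with $b\in\operatorname{dom}\varphi$. Then some $y^*\in Y^*$ satisfies*

$$\varphi^*(y^*)<\langle y^*,y\rangle-t,\quad\forall (y,t)\in P.$$

*Proof* Choose $\Lambda(y,t)=\langle y^*,y\rangle-\lambda t$ with $\sup_{\operatorname{epi}\varphi}\Lambda<\min_P\Lambda$. From $\Lambda(b,\varphi(b))<\Lambda(b,s)$ and $s<\varphi(b)$ we get $\lambda>0$. Rescale so that $\lambda=1$. Then $\sup_{\operatorname{epi}\varphi}\Lambda=\varphi^*(y^*)$. □

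**Theorem 1** ([5, Theorem 1]) *Let $F\in\Gamma(U\times X)$ and $h\in\Gamma(X)$, and suppose that $F(0,a)<+\infty$ for some $a\in X$. Then* (a) *and* (b) *are equivalent:*

- (a) *$F(0,\cdot)\ge h$ on $X$;*
- (b) *each $x^*\in\operatorname{dom}h^*$ admits a net $(u_i^*,x_i^*,\varepsilon_i)_{i\in I}$ in $U^*\times X^*\times\mathbb R$ with $x_i^*\to x^*$, $\varepsilon_i\to0_+$ and*

$$F^*(u_i^*,x_i^*)\le h^*(x^*)+\varepsilon_i,\quad\forall i\in I.$$

*Proof* [(a) ⇒ (b)] Fix $x^*\in\operatorname{dom}h^*$ and put $\ell=\langle x^*,\cdot\rangle-h^*(x^*)$, so that $\ell\le h\le F(0,\cdot)$. Let $I$ be the set of pairs $i=(A_i,\varepsilon_i)$, where $A_i\subset X$ is finite and contains $0$ and $a$, and $0<\varepsilon_i\le1$. Direct $I$ by increasing $A_i$ and decreasing $\varepsilon_i$.

The polytope

$$P_i=\{(0,x,\ell(x)-\varepsilon_i):x\in\operatorname{co}A_i\}$$

misses $\operatorname{epi}F$ and has a point over $(0,a)\in\operatorname{dom}F$. Lemma 1 gives $(u_i^*,x_i^*)$ with

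$$F^*(u_i^*,x_i^*)<h^*(x^*)+\varepsilon_i+\langle x_i^*-x^*,x\rangle,\quad\forall x\in \operatorname{co}A_i. \tag{3.1}$$

Taking $x=0$ gives the inequality in (b).

The left side of (3.1) is at least $\langle x_i^*,a\rangle-F(0,a)$. Therefore

$$\langle x_i^*-x^*,a-x\rangle<M:=F(0,a)-\ell(a)+1,\quad\forall x\in \operatorname{co}A_i. \tag{3.2}$$

Given $v\in X$ and $n\ge1$, the set $A_i$ eventually contains both points $a\pm nv$, and then $|\langle x_i^*-x^*,v\rangle|<M/n$. Hence $x_i^*\to x^*$.

[(b) ⇒ (a)] This is the usual argument, as in [5]. For $x\in X$, $x^*\in\operatorname{dom}h^*$ and a net as in (b),

$$F(0,x)\ge\langle x_i^*,x\rangle-F^*(u_i^*,x_i^*)\ge\langle x_i^*,x\rangle-h^*(x^*)-\varepsilon_i.$$

The right side tends to $\langle x^*,x\rangle-h^*(x^*)$, whose supremum over $x^*$ is $h(x)$ by (2.1). □

*Remark 1* Formula (2.1) is itself Lemma 1 applied to a segment. The inequality $\ge$ is Young–Fenchel. For the reverse one, take a real $t<\varphi(y)$ and $b\in\operatorname{dom}\varphi$. The function $\psi(\theta)=\varphi(y+\theta(b-y))$ is l.s.c. on $[0,1]$. So it has a real lower bound $m$, and it exceeds $t$ on $[0,\delta]$ for some $\delta\in(0,1]$. Choose $s<t$ with $t+\delta(s-t)<m$. Then $t+\theta(s-t)<\psi(\theta)$ on $[0,1]$, so the segment from $(y,t)$ to $(b,s)$ misses $\operatorname{epi}\varphi$. Lemma 1 gives $y^*\in\operatorname{dom}\varphi^*$ with $t<\langle y^*,y\rangle-\varphi^*(y^*)$, as required.

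*Remark 2* If $X$ is a reflexive Banach space, the same proof gives a sequence in (b), with $x_n^*\to x^*$ in norm. Take $\varepsilon_n=1/n$ and replace $\operatorname{co}A_i$ by the closed ball with centre $a$ and radius $n+\|a\|$. This ball is weakly compact and $\operatorname{epi}F$ is weakly closed, so Lemma 1 applies in the weak topology. Then (3.2) yields $\|x_n^*-x^*\|\le M/n$. For earlier sequential conditions of this kind, see [2].

## 4 Transcription of $f+g+k\circ\mathcal H\ge h$

Let $f,g\in\Gamma(X)$, $k\in\Gamma(Z)$ and $\mathcal H:X\to Z$. The hypotheses of [5] are

$$z^*\circ\mathcal H\in\Gamma(X),\quad\forall z^*\in\operatorname{dom}k^*, \tag{4.1}$$

$$\operatorname{dom}f\cap\operatorname{dom}g\cap\mathcal H^{-1}(\operatorname{dom}k)\ne\emptyset. \tag{4.2}$$

The next result is Theorem 1 for a standard perturbation function of conjugate duality (see [11], [13, Section 2.8] and [3]). No infimal convolution is needed.

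**Theorem 2** ([5, Theorem 2]) *Let $f,g,h\in\Gamma(X)$, $k\in\Gamma(Z)$ and $\mathcal H:X\to Z$. Under* (4.1) *and* (4.2), *statements* (a) *and* (b) *are equivalent:*

- (a) *$f+g+k\circ\mathcal H\ge h$ on $X$;*
- (b) *each $x^*\in\operatorname{dom}h^*$ admits a net $(x_{1i}^*,x_{2i}^*,x_{3i}^*,z_i^*,\varepsilon_i)_{i\in I}$ in $(X^*)^3\times Z^*\times\mathbb R$ with $x_{1i}^*+x_{2i}^*+x_{3i}^*\to x^*$, $\varepsilon_i\to0_+$ and*

$$f^*(x_{1i}^*)+g^*(x_{2i}^*)+k^*(z_i^*)+(z_i^*\circ\mathcal H)^*(x_{3i}^*)\le h^*(x^*)+\varepsilon_i,\quad\forall i\in I.$$

*Proof* Take $U=X\times X\times Z$ and

$$F((x_1,x_2,z),x)=f(x+x_1)+g(x+x_2)+k(\mathcal H(x)+z). \tag{4.3}$$

By (2.1), the last term equals

$$\sup_{z^*\in\operatorname{dom}k^*}\{(z^*\circ\mathcal H)(x)+\langle z^*,z\rangle-k^*(z^*)\},$$

which is convex and l.s.c. in $(z,x)$ by (4.1). By (4.2), the function $F(0,\cdot)=f+g+k\circ\mathcal H$ is finite somewhere. Thus $F\in\Gamma(U\times X)$, and Theorem 1 applies.

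In the supremum defining $F^*((x_1^*,x_2^*,z^*),x_1^*+x_2^*+x_3^*)$, use the independent variables $p=x+x_1$, $q=x+x_2$, $w=\mathcal H(x)+z$ and $x$. The expression to be maximized becomes

$$[\langle x_1^*,p\rangle-f(p)]+[\langle x_2^*,q\rangle-g(q)]+[\langle z^*,w\rangle-k(w)]+[\langle x_3^*,x\rangle-(z^*\circ\mathcal H)(x)].$$

None of the four suprema is $-\infty$, so

$$F^*((x_1^*,x_2^*,z^*),x_1^*+x_2^*+x_3^*)=f^*(x_1^*)+g^*(x_2^*)+k^*(z^*)+(z^*\circ\mathcal H)^*(x_3^*). \tag{4.4}$$

Under the bijective change of variables

$$u_i^*=(x_{1i}^*,x_{2i}^*,z_i^*),\qquad x_i^*=x_{1i}^*+x_{2i}^*+x_{3i}^*, \tag{4.5}$$

the two statements of Theorem 1 are exactly (a) and (b). □

The Farkas lemma [5, Theorem 4] is the case in which $g$ and $k$ are the indicator functions of a closed convex set and of a closed convex cone.

## 5 The Subdifferential Formula

We obtained Theorem 1 by evaluating (3.1) at $0$. Evaluating it at $a$ gives the limiting subdifferential formula. The splitting into four nonnegative terms below is taken from [5].

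For sets $B_\eta\subset X^*$, let $\limsup_{\eta\to0_+}B_\eta$ denote the set of limits of nets $b_i^*\in B_{\eta_i}$ with $\eta_i\to0_+$.

**Theorem 3** ([5, Theorem 3]) *Let $f,g\in\Gamma(X)$, $k\in\Gamma(Z)$ and $\mathcal H:X\to Z$ satisfy* (4.1). *If $\varphi:=f+g+k\circ\mathcal H$ is finite at $a$, then*

$$\partial\varphi(a)=\limsup_{\eta\to0_+}\ \bigcup_{z^*\in\partial_\eta k(\mathcal H(a))}\big(\partial_\eta f(a)+\partial_\eta g(a)+\partial_\eta(z^*\circ\mathcal H)(a)\big).$$

*Proof* Let $x^*\in\partial\varphi(a)$ and put $h=\varphi(a)+\langle x^*,\cdot-a\rangle$. Then $h\le\varphi$ and $h^*(x^*)=\langle x^*,a\rangle-\varphi(a)$. Take the net constructed in Theorem 1 for the function (4.3) and this point $a$. At $x=a$, inequality (3.1) reads

$$F^*(u_i^*,x_i^*)+\varphi(a)-\langle x_i^*,a\rangle<\varepsilon_i.$$

By (4.4) and (4.5), the left side is the sum of the four nonnegative numbers

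$$f^*(x_{1i}^*)+f(a)-\langle x_{1i}^*,a\rangle,\qquad g^*(x_{2i}^*)+g(a)-\langle x_{2i}^*,a\rangle,$$

$$k^*(z_i^*)+k(\mathcal H(a))-\langle z_i^*,\mathcal H(a)\rangle,\qquad (z_i^*\circ\mathcal H)^*(x_{3i}^*)+(z_i^*\circ\mathcal H)(a)-\langle x_{3i}^*,a\rangle.$$

Each is therefore less than $\varepsilon_i$, which gives

$$x_{1i}^*\in\partial_{\varepsilon_i}f(a),\quad x_{2i}^*\in\partial_{\varepsilon_i}g(a),\quad z_i^*\in\partial_{\varepsilon_i}k(\mathcal H(a)),\quad x_{3i}^*\in\partial_{\varepsilon_i}(z_i^*\circ\mathcal H)(a). \tag{5.1}$$

Since $x_{1i}^*+x_{2i}^*+x_{3i}^*\to x^*$ and $\varepsilon_i\to0_+$, the inclusion $\subset$ follows.

Conversely, suppose that a net satisfies (5.1) and these two limit conditions. For $x\in X$, add the four approximate subgradient inequalities, evaluating the one for $k$ at $\mathcal H(x)$ and the others at $x$. This gives

$$\varphi(x)-\varphi(a)\ge\langle x_{1i}^*+x_{2i}^*+x_{3i}^*,x-a\rangle-4\varepsilon_i.$$

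In the limit we obtain $x^*\in\partial\varphi(a)$. □

As noted in [5], the case $k\equiv0$ is the sum formula of Hiriart-Urruty and Phelps [9]. Finite-dimensional localization also appears in the subdifferential calculus of [8], where it is carried out with subspaces. Here we use polytopes because their compactness allows strict separation.
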